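# The Independence Number Does Not Determine the Tracking Regret with Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

For static regret over long horizons, an undirected feedback graph matters only through its independence number $\alpha$, up to logarithmic factors, and disjoint cliques are a worst case. We show that both statements fail when the learner tracks a small set of actions. Let the comparator have $S$ segments and use $m$ distinct actions, and let the adversary be oblivious. The standard regret bound after $T$ rounds is $\tilde O(\sqrt{\alpha ST})$. We prove the bound $\tilde O(\sqrt{mST}+m^{1/3}S^{1/6}\sqrt{\alpha T})$ for every undirected graph with self-loops. The proof uses a new lemma on maintaining a small and stable dominating set under vertex deletions. On $\alpha$ disjoint cliques, the second term drops to $\sqrt{m\alpha T}$. In contrast, we construct graphs of independence number $\alpha$ with regret $\tilde\Omega(S^{1/18}\sqrt{m\alpha T})$, which makes them polynomially harder than cliques. If the graph may change in every round, we show that $\sqrt{\alpha ST}$ cannot be improved, even for $m=2$.

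## 1 Introduction

In online learning with a feedback graph [1, 2], playing one of $K$ actions reveals the losses of its neighbours. Eldowa, Esposito, Cesari, and Cesa-Bianchi [3] proved that the static regret on an undirected graph is $O(\sqrt{\alpha T(1+\ln(K/\alpha))})$. Chen, He, and Zhang [4] proved a matching lower bound on $\alpha$ disjoint cliques of equal size.

As [3, Appendix E] points out, the clique cover number $\theta$ can be far larger than $\alpha$. For static regret this gap costs nothing. Best-of-both-worlds and small-loss bounds were likewise first proved with $\theta$ [5, 6] and later with $\alpha$ [7, 8]. It is thus natural to ask whether a graph can ever be substantially harder than a union of cliques with the same independence number.

We show that it can, in the problem of tracking a small set of actions [9]. Here the learner competes with action sequences that have $S$ segments but only $m$ distinct actions. Our results are as follows.

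- Theorem 1 gives regret $\tilde O(\sqrt{mST}+m^{1/3}S^{1/6}\sqrt{\alpha T})$ on every graph. For $2\le m\le\alpha$ and long horizons, this is optimal once $S\ge\alpha^{3/2}/\sqrt m$, and then the rate does not depend on $\alpha$ at all. As a by-product, the same proof gives $\tilde O(\sqrt{m(\theta+S)T})$.
- Theorem 2 shows that small $m$ gives no saving for the time-varying graphs of [3].
- Theorem 3 shows that $\theta$ cannot be replaced by $\alpha$ in the by-product.

For $m=2$, $S=\alpha$, and $T$ a large power of $\alpha$, the rates are as follows, up to logarithmic factors.

| Feedback with independence number $\alpha$ | Minimax regret |
|---|---|
| Fixed disjoint cliques | $\alpha^{1/2}\sqrt T$ |
| Worst fixed graph | between $\alpha^{5/9}\sqrt T$ and $\alpha^{2/3}\sqrt T$ |
| Worst sequence of graphs | $\alpha\sqrt T$ |

The static regret is $\tilde\Theta(\sqrt{\alpha T})$ in all three rows. We do not determine the exact exponent in the middle row.

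### 1.1 Additional related work

Bousquet and Warmuth [9] treated the full-information problem. Zheng et al. [10] observed that the known methods give no meaningful improvement over $\sqrt{KST}$ for bandits, and obtained improvements for sparse losses. Azizi et al. [11] obtained improvements for piecewise stationary losses or known task boundaries, using online submodular maximization. Levy et al. [12] study nonstationary bandits with classes of arms. We know of no earlier bound that exploits small $m$ on general graphs. At short horizons, some graphs are easier than $\alpha$ suggests [13]. Our separation goes in the opposite direction.

The obliviousness of the adversary has recently been used to adapt to an unknown $S$ [14, 15], which is impossible against adaptive adversaries [16]. We assume that $S$ is known and use obliviousness to lower the rate.

Several ingredients come from elsewhere. Repeatedly improving a baseline follows online boosting [17] and the bootstrapping in [18]. The doubling rules are those of Winnow [19] and online set cover [20], and our wealth update resembles bandit versions of Prod [21]. The entropy argument in Lemma 1 is in the spirit of [22]. The lower bounds use moment matching [23], the deletion method [24], and noise shared across actions [25].

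## 2 Problem Setting

Let $G$ be an undirected graph with all self-loops on a set $V$ of $K$ actions. Write $N(a)$ for the neighbourhood of $a$, which contains $a$. The adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^V$ in advance. In round $t$ the learner picks $I_t$, pays $\ell_t(I_t)$, and observes $\ell_t$ on $N(I_t)$. Its regret against $u\in V^T$ is
$$R_T(u)=\mathbb E\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(u_t)\big).$$

Let $1\le m\le S\le T$. We call $u$ an $(S,m)$-sequence if it changes at most $S-1$ times and takes at most $m$ values. The minimax regret $\mathcal R_T(G,S,m)$ is the infimum over learners of the supremum of $R_T(u)$ over losses and $(S,m)$-sequences. The learner knows $G,T,S,m$. The symbols $\tilde O$ and $\tilde\Omega$ hide absolute constants and fixed powers of $\ln(2KT)$.

For $2\le m\le\min\{S,\alpha\}$ and $T\ge S\alpha^3$, known results give
$$\Omega\big(\sqrt{m(\alpha+S)T}\big)\le\mathcal R_T(G,S,m)\le\tilde O\big(\sqrt{\alpha ST}\big).\tag{1}$$
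For the upper bound, run the algorithm of [3] with the at most $(KT)^S$ comparator sequences as actions. This works for every $T$ and also for time-varying graphs. For the lower bound, the construction in [2] forces regret $\Omega(\sqrt{jn})$ in $n\ge j^3$ rounds against a member of a given independent set of size $j\ge2$. Repeat it $m$ times with $j=\alpha$, or $S$ times with $j=m$.

## 3 Tracking a Small Set of Actions on Undirected Feedback Graphs

An action may be useful only during short stretches of time. To notice this, the learner must observe it persistently within one stretch, through a neighbour that is cheap to play. The set of cheap actions shrinks as losses arrive. We therefore need a dominating set that stays small and stable under deletions.

Let $U_1\supseteq\dots\supseteq U_n$ be subsets of $V$, with $U_t$ revealed at the start of round $t$. We call this a *schedule*. An online rule assigns to each $a\in U_t$ a *guard* in $N(a)\cap U_t$. A *stint* of $a$ is a maximal interval on which its guard is unchanged.

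**Lemma 1.** *Suppose $\alpha(G[U_1])\le b$, and let $\lambda\ge c_1\ln^2(2K)$ be an integer, where $c_1$ is a large absolute constant. There is a randomized online rule such that, for every fixed schedule, with probability at least $1/2$, each vertex has at most $\lambda$ stints and at most $b\lambda^2$ vertices ever serve as guards.*

*Proof.* There are finitely many schedules and deterministic rules. By the minimax theorem, it suffices to succeed with probability $1/2$ when the schedule is drawn from a known prior.

Given a schedule, order the vertices by decreasing lifetime and greedily form a maximal independent set $O$. Then $|O|\le b$, and each $a$ has a neighbour $c(a)\in O$ that is present whenever $a$ is. Define the martingales
$$q_t^a(v)=\mathbb P(c(a)=v\mid U_1,\dots,U_t),\qquad q_t(v)=\mathbb P(v\in O\mid U_1,\dots,U_t)\ge q^a_t(v).$$

Draw independent standard exponentials $E^j_v$. If $a$ needs its $j$-th guard in round $s$, choose the $v$ that minimizes $E^j_v/q^a_s(v)$, and keep it until it is deleted. The round $s$ depends only on the schedule and on $E^1,\dots,E^{j-1}$. Given these, the chosen guard has law $q_s^a$ and the minimum is a standard exponential.

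*Number of stints.* Condition on the past when a stint of $a$ starts in round $s$. Let $p$ be the probability that another stint follows. Let $\tau$ be the first round in which the guard is absent, with $\tau=n$ if there is none. If another stint follows, then $q^a_\tau$ is supported on $U_\tau$, so
$$\mathrm{KL}(q_\tau^a\|q^a_s)\ge-\ln q^a_s(U_\tau)\ge1-q_s^a(U_\tau).$$
The right side is the probability that a second independent draw from $q^a_s$ is deleted no later than the guard.

If a $q^a_s$-fraction $z$ of the vertices is deleted strictly before $a$, symmetry between the two draws shows that the divergence has mean at least $z^2/2$ given the schedule. Since $\mathbb Ez=p$, its overall mean is at least $p^2/2\ge p-1/2$. This mean equals the expected decrease in the entropy of $q^a$.

The entropy is at most $\ln K$. Summing over stints shows that, from the start of any stint, the expected number of remaining stints is at most $2\ln K+2$. Apply Markov's inequality $\lceil\log_2 8K\rceil$ times in succession and take a union bound. With probability at least $7/8$, no vertex has more than $\lambda$ stints.

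*Number of guards.* With probability at least $7/8$, all the minima with $j\le\lambda$ are at most $\ln(8K\lambda)$. On both events, each guard $v$ satisfies $E_v^j\le\ln(8K\lambda)\max_tq_t(v)$ for some $j\le\lambda$. Integrating Doob's maximal inequality gives $\mathbb E\max_tq_t(v)\le1/K+q_1(v)\ln K$. The expected number of such vertices is therefore at most
$$\lambda\ln(8K\lambda)(1+b\ln K)\le b\lambda^2/4 .$$
Markov's inequality completes the proof. ∎

We state the upper bound in a form that covers both general graphs and cliques.

**Theorem 1.** *Suppose $V$ is partitioned into $P$ parts, each inducing a subgraph of independence number at most $\beta$. Then*
$$\mathcal R_T(G,S,m)=\tilde O\Big(\sqrt{mST}+\sqrt{mP\beta T}+(mP)^{1/3}S^{1/6}\sqrt{\beta T}\Big).$$
*In particular,*
$$\mathcal R_T(G,S,m)=\tilde O\Big(\sqrt{mST}+\min\big\{m^{1/3}S^{1/6}\sqrt{\alpha T},\ \sqrt{m\theta T}\big\}\Big).$$

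The second statement follows by taking $(P,\beta)=(1,\alpha)$ and $(P,\beta)=(\theta,1)$. The full proof is in Appendix A.

*Proof sketch.* A boosting step reduces the problem to gaining a polylogarithmic fraction of the comparator's advantage over a baseline. Take $P=1$ and blocks of length $n=T/S$.

In randomly chosen blocks, a coarse survey of the graph deletes the actions that have become expensive. This costs about $\sqrt{\alpha n}$ per block. Lemma 1 provides about $\alpha$ guards for the remaining actions, and the learner watches $k$ random guards. It then detects an advantage of $\sqrt{kn}$ with probability about $k/\alpha$. Detected actions are promoted into a pool of about $m$ actions, which costs $\sqrt{mST}$ to track.

A typical comparator action is used in $S/m$ blocks, so about $m\alpha/k$ blocks must be surveyed. The surveys and the advantages too small to detect together cost
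$$\frac{m\alpha}k\sqrt{\alpha n}+S\sqrt{kn}.$$
The choice $k=\alpha(m/S)^{2/3}$ gives the claimed rate. ∎

## 4 Arbitrary Sequences of Graphs

In [3], the adversary may also fix a sequence of graphs, with $G_t$ revealed after $I_t$ is chosen. This does not increase the worst-case static regret. For tracking, it removes the entire saving of Theorem 1.

**Theorem 2.** *Let $\alpha\ge2$ and $2\le S\le T$. For every learner on $K=100T+1$ actions, there are losses, graphs of independence number at most $\alpha$, and an $(S,2)$-sequence $u$ with $R_T(u)=\tilde\Omega(\min\{T,\sqrt{\alpha ST}\})$.*

*Proof.* Set
$$n=\lfloor T/S\rfloor,\quad D=\lceil\log_2(100S)\rceil,\quad N=\lceil2n/(\alpha-1)\rceil+6D,\quad\Delta=\frac1{4\sqrt N},\quad\varepsilon=\frac\Delta{D^2}.$$
By the extremal property of Chebyshev polynomials, every polynomial $q$ of degree at most $D$ satisfies $|q(-\varepsilon)|\le e^2\max_{[0,\Delta]}|q|$. By the Hahn–Banach theorem, evaluation of these polynomials at $-\varepsilon$ is represented by a signed measure $\nu^+-\nu^-$ on $[0,\Delta]$ of norm at most $e^2$. Normalize $\nu^+$ and $\nu^-+\delta_{-\varepsilon}$ to probability measures $\nu_0$ and $\nu_1$. These share their first $D$ moments, and $\nu_1(\{-\varepsilon\})\ge e^{-2}$.

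Consider $N$ Bernoulli samples with mean $1/2+z$, where $z$ is drawn once from $\nu_i$. Their density with respect to the uniform measure has Fourier coefficients $\mathbb E(2z)^j$ at order $j$. The squared $L^2$ distance between the two densities is thus at most $4\sum_{j>D}(4N\Delta^2)^j\le4^{1-D}$. Hence their total variation distance is at most $2^{-D}$.

Action $0$ is isolated and has loss $1/2$. In every round, each other action joins one of $\alpha-1$ cliques uniformly and independently. In each of $S$ blocks of length $n$, each such action draws a fresh $z$ and has Bernoulli losses of mean $1/2+z$. One special action $v$ uses $\nu_1$, and the others use $\nu_0$. In leftover rounds all losses are $1/2$.

First suppose that no action is special. Some $v\ne0$ is then played with probability at most $1/100$. Until it is played, it is observed with conditional probability $1/(\alpha-1)$ in each round. By the Chernoff bound, it is observed at most $N$ times in every block until then, except with probability $1/100$.

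Now make $v$ special, and couple its first $N$ observed losses in each block with those of the previous experiment. The coupling fails with probability at most $S2^{-D}\le1/100$. So $v$ is played with probability at most $3/100$, and the learner's expected gain over action $0$ is at most $3\varepsilon T/100$.

The comparator plays $v$ in the blocks where its $z$ equals $-\varepsilon$, and plays $0$ in the others. Its expected gain is at least $e^{-2}\varepsilon nS\ge\varepsilon T/16$. Some realization therefore has regret at least $\varepsilon T/32$. ∎

## 5 A Lower Bound via Locally Sparse Graphs

By Theorem 1, the lower bound in (1) is tight for disjoint cliques. We now show that it is not tight for all graphs.

**Theorem 3.** *Let $m\ge2$ and $m^3\le S\le\alpha$. There is a graph $G$ with independence number $\alpha$ and at most $2\alpha^{4/3}$ vertices such that, for all $T\ge\alpha^2$,*
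$$\mathcal R_T(G,S,m)=\tilde\Omega\big(S^{1/18}\sqrt{m\alpha T}\big).$$

For the same parameters, $\alpha$ disjoint cliques on the same vertex set have regret $\tilde O(\sqrt{m\alpha T})$.

The proof, in Appendix B, uses a random graph of degree about $M\approx S^{1/3}$ on about $\alpha M$ vertices. In every block, a random $1/M$ fraction of the vertices is *shielded*: all their neighbours receive an extra loss $\Delta$. A few special vertices gain $\varepsilon\ll\Delta$, but only while shielded. All other vertices lose at least $\varepsilon$.

Testing a shielded vertex takes $1/\varepsilon^2$ observations. Making them through a neighbour costs $\Delta/\varepsilon^2$. Playing the vertex itself is cheap, but the learner must first find it, and we show that this costs $\varepsilon M/\Delta^2$. With $\Delta=M^{1/3}\varepsilon$, both routes cost $M^{1/3}/\varepsilon$, compared with $1/\varepsilon$ for a test in a clique.

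## 6 Conclusions and Future Work

For static regret, disjoint cliques, general graphs, and sequences of graphs with the same independence number have the same worst-case rate. For tracking a small set of actions, the three are polynomially separated. The main open problem is the worst-case exponent of $S$ on a fixed graph. For constant $m\ge2$ and $S\le\alpha$, it lies in $[1/18,1/6]$. Lemma 1 is nonconstructive, so we make no claim of computational efficiency. We have also not optimized the logarithmic factors or treated directed graphs.

## A Proof of Theorem 1

Padding with zero losses, we assume that $T$ is a power of two. Fix an $(S,m)$-sequence $u$. None of the algorithms depends on it.

### I. Reduction to improving a baseline

An *environment with access rate* $\gamma$ is a process $(x_t,\chi_t,\xi_t)$ adapted to a filtration $(\mathcal G_t)$, with $x_t,\xi_t\in[-1,1]^V$ and $\chi_t\in\{0,1\}$. We require that $x_t$ is $\mathcal G_{t-1}$-measurable and that
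$$\mathbb E[\chi_t\mid\mathcal G_{t-1}]=\gamma,\qquad\mathbb E[\chi_t\xi_t\mid\mathcal G_{t-1}]=\gamma x_t.$$

An *improver* knows $\gamma$ and uses coins independent of $\mathcal G_T$. In round $t$ it proposes $B_t\in V\cup\{\bot\}$ and then learns $\chi_t$. If $\chi_t=1$ and $B_t\neq\bot$, it sees $\xi_t$ on $N(B_t)$. Its *gain* is $\mathbb E\sum_tx_t(B_t)$, where $x_t(\bot)=0$. Write $X=\sum_tx_t(u_t)$.

**Lemma 2.** *Let $0<\kappa\le1/4$. Suppose that for each $\gamma$ some improver has gain at least $\kappa\,\mathbb EX-\mathcal E/\sqrt\gamma$ in every environment with access rate $\gamma$. Then there is a learner with $R_T(u)=O(\mathcal E\kappa^{-3/2}+\ln2T)$.*

*Proof.* Let $r=1-\kappa$, $J=1+\lceil\kappa^{-1}\ln2T\rceil$, and $\gamma_i=\kappa r^{J-i}/(1-r^J)$ for $1\le i\le J$. Run $J$ improvers with these rates and independent coins. Let $A^0_t$ be a fixed action. Let $A^i_t$ be the proposal of improver $i$, or $A_t^{i-1}$ if that proposal is $\bot$.

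Independently in each round, draw a level $i_t$ with law $(\gamma_i)$ and flip a fair coin. Play $A_t^{i_t}$ on heads and $A_t^{i_t-1}$ on tails. For improver $i$, set
$$x_t(a)=\ell_t(A_t^{i-1})-\ell_t(a),\qquad\chi_t=\mathbf 1\{i_t=i\},\qquad\xi_t(a)=\begin{cases}1-2\ell_t(a)&\text{on heads},\\2\ell_t(A_t^{i-1})-1&\text{on tails}.\end{cases}$$
The required values of $\xi_t$ are observed. Let $\mathcal G_t$ be generated by all coins of the lower improvers and by the levels and flips up to round $t$. Because the losses are fixed in advance, this defines an environment independent of the coins of improver $i$.

Let $R_i$ be the regret of $(A^i_t)_t$ against $u$. Then $R_0\le T$ and $R_i\le rR_{i-1}+\mathcal E/\sqrt{\gamma_i}$. Put $A=2\mathcal E\kappa^{-3/2}$. Induction, using $\sqrt r\le1-\kappa/2$, gives $R_i\le r^iT+Ar^{-(J-i)/2}$. Hence
$$R_T(u)=\sum_i\gamma_i\frac{R_i+R_{i-1}}2\le2\kappa\sum_i\big(r^{J-1}T+Ar^{(J-i-1)/2}\big)\le\kappa J+5A.\qquad∎$$

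### II. Parameters

Our improver consists of three routines with independent coins: a *survey*, a *watch*, and a *trial*. In each round it forwards the proposal of a uniformly random routine, and we count this choice as part of the environment. Each routine then has one third of the access rate, and the gain is one third of the sum of their gains. From now on, $\gamma$ denotes the rate of one routine. Any probability that a routine does not assign to an action goes to $\bot$.

Let $L=\lceil\log_2(2KT)\rceil$, $\lambda=\lceil c_1L^2\rceil$, and $\Lambda=c_2L^5$, where $c_2$ is sufficiently large in terms of $c_1$. Set
$$C=mS+mP\beta+\beta(mP)^{2/3}S^{1/3},\qquad R=\Lambda\sqrt{CT/\gamma},\qquad\delta=(2KT)^{-10}.$$
By Lemma 2, it suffices to obtain gain $\kappa\,\mathbb EX-\tilde O(R)$ with $1/\kappa=\tilde O(1)$.

A *type* is a pair $(n,h)$ of powers of two with $n\le T$ and
$$\max\Big\{\frac R{16LS},\frac{Rn}T\Big\}\le h\le\min\Big\{n,\frac Rm\Big\}.\tag{2}$$
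Since $R\ge\Lambda S$, we have $h\ge1$, so there are at most $L^2$ types. The improver initially picks each type with probability $L^{-2}$. With the remaining probability it always proposes $\bot$.

Fix a type and divide time into blocks of length $n$. Put $\phi=mh/R\le1$ and $k=\lfloor\gamma h^2/(\Lambda n)\rfloor$. By (2), $\gamma h^2/(\Lambda n)\ge\Lambda Ch/R$, which gives
$$k\ge C/S\ge1,\qquad k\ge\phi P\beta\lambda^2.\tag{3}$$

Write $X_a(J)=\sum_{t\in J}x_t(a)$. Two properties of an action $a$ in a block $J$ will be used:

- $a$ is *hot* if $X_a(J)\ge h$ and $|X_a(J')|\le2Lh$ for every prefix $J'$ of $J$.
- $a$ is *warm* if $X_a(J')\ge h/(4\lambda)$ for some interval $J'\subse􏰀teq J$.

Both depend only on the environment.

We will use importance-weighted estimates of $x_t(a)$. If $a$ is examined when $B_t$ falls in a predictable subset of $N(a)$ of probability $\rho_t\ge\rho$, the estimate is $\chi_t\xi_t(a)/(\gamma\rho_t)$ on that event and $0$ otherwise. By Freedman's inequality [26] and a union bound, with probability $1-\delta/2$ all estimated sums over intervals of the block have error
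$$O\Big(\sqrt{nL/(\gamma\rho)}+L/(\gamma\rho)\Big).\tag{4}$$

### III. Detecting hot actions

Set
$$p=\min\{P,\lceil k/\beta\rceil\},\quad g=p\beta\lambda^2,\quad\psi=\min\{1,k/g\},\quad H=4Lh/\sqrt\psi,\quad\pi=\frac{\phi P}{p\psi}.$$
We have $p\psi/P\ge\min\{1,k/(P\beta\lambda^2)\}\ge\phi$ by (3), so $\pi\le1$. Independently in each block, the survey and the watch are run together with probability $\pi$. They work on the union $U_1$ of $p$ uniformly chosen parts, whose independence number is at most $p\beta$.

**Survey.** Start with $y(v)=1/K$ on $U_1$. Before each round, while some $a\in U_t$ has $y(N(a)\cap U_t)<1$, double $y$ on $N(a)\cap U_t$. Propose each $v\in U_t$ with probability $\psi y(v)/k$, and examine all its neighbours in $U_t$. Delete an action once its estimated prefix sum has absolute value at least $H$. If $H\ge n$, the survey instead stays idle and deletes nothing.

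These probabilities are valid. Let $O$ be the greedy set from the proof of Lemma 1 for the realized schedule. Every doubling step adds less than $1$ to the total weight and doubles some $y(o)<1$ with $o\in O$. So the total weight is at most $1+p\beta L\le g\le k/\psi$.

**Watch.** Run the rule of Lemma 1 on the survey's schedule with $b=p\beta$. Number the guards in order of first appointment. In advance, select a uniformly random set of $\min\{k,g\}$ numbers from $\{1,\dots,g\}$. Propose each selected guard with probability $1/k$, from its first appointment until its deletion. Examine an action when its guard is proposed. *Flag* $a$ if one of its first $\lambda$ stints has a selected guard and an estimated sum of at least $h/(2\lambda)$. Let $F$ be the set of flagged actions, which is empty if the routines were not run.

**Lemma 3.** *Each block has an error event of probability at most $\delta$, outside which all flagged actions are warm. Conditionally on the environment,*
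$$\mathbb P(a\in F)\le\lambda\phi\ \text{ for all }a,\qquad\mathbb P(a\in F\text{ or error})\ge\phi/2\ \text{ for hot }a.$$
*Over all blocks, the survey and the watch have total gain at least $-\tilde O(R)$.*

*Proof.* Apply (4) to the watch with $\rho=1/k$, using $h\le n$. Apply it to the survey with $\rho=\psi/k$, using $H<n$. Since $k\le\gamma h^2/(\Lambda n)$, the errors are at most $h/(4\lambda)$ and $H/4$, respectively, outside an event of probability $\delta$. This gives the first claim.

An action lies in a surveyed set $U_1$ with probability $\pi p/P$. The selection is independent of the schedule and the guards, and contains each number with probability $\psi$. Thus $\mathbb P(a\in F)\le\lambda\psi\pi p/P=\lambda\phi$.

With probability at least $\phi/2$, the action $a$ is surveyed, the rule of Lemma 1 succeeds, and the guard of the stint with the largest sum $X_a$ is selected. Suppose also that $a$ is hot and there is no error. Since $2Lh\le H/2$, the action is never deleted. Its best stint then has sum at least $h/\lambda$, so it is flagged.

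It remains to bound the cost. Without error, all prefix sums of an action up to its deletion have absolute value at most $3H/2$. So any interval of its lifetime has sum at least $-3H$. During that lifetime, its proposal probability under either routine is nondecreasing. For each routine, the final values of these probabilities sum to at most $\psi g/k$. Summation by parts bounds the sum of the conditional expected losses of the two routines in the block by $6H\psi g/k$.

Error events contribute $O(1)$ in total. Apart from these, the total loss is at most
$$\frac Tn\,\pi\,\frac{6H\psi g}k=\frac{6TH\phi P\beta\lambda^2}{nk}=\tilde O\Big(R\cdot\frac{mP\beta}C\sqrt{1+\frac{\beta S}C}\Big).$$
Here we used $k\ge\gamma h^2/(2\Lambda n)$, $1/\psi\le\lambda^2(1+\beta/k)$, and (3). The last expression is $\tilde O(R)$, because $C\ge mP\beta$ and $C^{3/2}\ge mP\beta^{3/2}S^{1/2}$. ∎

### IV. Profiting from warm actions

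**Trial.** Let $\eta=60\lambda L/h$ and $\Theta=\gamma/\eta\le T$. Maintain weights $w(a)$ across blocks, initially $1/K$.

At the start of a block, put each $a$ in a pool $Z$ independently with probability $w(a)$. Give each member wealth $Y_a=2$. While $\sum_{a\in Z}Y_a<\Theta$, propose $a$ with probability $Y_a/\Theta$. If $a$ is proposed and $\chi_t=1$, update
$$Y_a\leftarrow Y_a+\xi_t(a)+2/Y_a .$$
The trial *succeeds* if the total wealth is ever at least $\Theta$, and it then idles until the block ends. If it fails, replace $w(a)$ by $\min\{1,2w(a)\}$ for all $a\in F$.

**Lemma 4.** *In each block, the trial has gain at least $\mathbb P(\mathrm{success})/\eta-4\eta n\,\mathbb E|Z|/\gamma$. The probability that it fails although $Z$ contains a warm action is at most $\delta$.*

*Proof.* In a running round, the total wealth has drift $2\eta|Z|$ plus $\gamma$ times the conditional expected gain. Therefore
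$$\Theta\,\mathbb P(\text{success})\le2(1+\eta n)\mathbb E|Z|+\gamma\cdot\text{gain}.$$
Since $\eta n\ge1$, the first claim follows.

The update preserves $Y_a\ge2$, and the updated value $Y_a'$ satisfies $Y_a/Y_a'\le1-\xi_t(a)/Y_a$. An update of $a$ occurs with probability $\eta Y_a$. Hence, from any starting round $s$, the ratio of $e^{\eta X_a([s,t])}$ to the wealth of $a$ after round $t$, stopped at success, is a supermartingale starting below $1$.

If $a$ is warm and the trial fails, one of these processes exceeds $e^{15L}/\Theta$. The maximal inequality and a union bound over $a$ and $s$ bound this probability by $KT^2e^{-15L}\le\delta$. ∎

Let $D$ be the number of successful trials. Let $Q_{n,h}$ be the number of blocks on which $u$ is constant and its action is hot.

*The pool stays small.* Condition on the environment and on the weights at the start of a block. Let $z$ be the total weight of the warm actions. Outside the error events of Lemmas 3 and 4, weights grow only on flagged warm actions, and only if $Z$ contains no warm action. Since $Z$ and $F$ are conditionally independent, this growth has mean at most
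$$\lambda\phi ze^{-z}\le\lambda\phi(1-e^{-z})\le\lambda\phi\,\mathbb P(Z\text{ contains a warm action}).$$
By Lemma 4, the final total weight therefore has mean at most $O(1)+\lambda\phi\,\mathbb ED$.

By (2) and $C\ge mS$,
$$\frac{4\lambda\phi\eta^2T}\gamma=O\Big(\frac{\lambda^3L^3}{\Lambda^2}\Big)\le\frac12,\qquad\frac{\eta T}\gamma=\tilde O(R).$$
So the trials have total gain at least $\mathbb ED/(2\eta)-\tilde O(R)$.

*Hot blocks produce successes.* Consider a block on which $u$ equals $a$. Given the environment, the trial is independent of that block's survey and watch. Lemma 3 gives
$$\tfrac\phi2\,\mathbb P(a\text{ hot, failure})\le\mathbb P(a\text{ hot, failure, }a\in F)+\delta.$$
The event on the right increases $w(a)$ unless $w(a)=1$. By Lemma 4, the latter case has probability at most $\delta$. Each of the at most $m$ comparator actions has its weight increased at most $L$ times. Thus $\mathbb EQ_{n,h}\le\mathbb ED+4mL/\phi$.

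Since $mh/\phi=R$, averaging over types and routines yields
$$\text{gain}\ \ge\ \frac1{360\lambda L^3}\,\mathbb E\sum_{(n,h)}hQ_{n,h}-\tilde O(R).\tag{5}$$

### V. Summing up

Fix the environment and put $B=R/m\ge2$. Scan each segment of $u$ from left to right. Stop as soon as some suffix of the scanned part has sum $\sum x_t(u_t)\ge B/2$. Keep the suffix with the largest sum, and restart after it. Keep the remainder of the segment if its sum is positive.

The kept intervals have total sum $X'\ge X$. There are at most $S+2X'/B$ of them, and none has a subinterval with sum above $B$. Split each into at most $2L$ dyadic pieces.

In a piece $I$ with positive sum, choose a dyadic subinterval $J$ with the largest sum. Let $h$ be the largest integer power of two not exceeding that sum. Then $I$ has sum less than $2h$, and $h\le\min\{|J|,B\}$.

Every prefix and suffix of $J$ is a union of at most $L$ dyadic intervals, so it has sum at most $2Lh$. Since $J$ has positive sum, every prefix also has sum at least $-2Lh$. Consequently, either $J$ is counted in $Q_{|J|,h}$, or $h$ violates the lower bound in (2). Summing over pieces,
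$$X'\le2\sum_{(n,h)}hQ_{n,h}+2L\Big(S+\frac{2mX'}R\Big)\frac R{8LS}+2R.$$
As $m\le S$, this gives $X\le4\sum_{(n,h)}hQ_{n,h}+5R$. Combining this with (5) and Lemma 2 gives regret $\tilde O(\sqrt{CT})$. ∎

## B Proof of Theorem 3

Parameters are redefined in this appendix. Write $N^\circ(v)=N(v)\setminus\{v\}$. Self-loops are ignored when counting edges, degrees, and cycles.

### I. The graph

**Lemma 5.** *Let $M$ be sufficiently large, $K_0\ge M^4$, and $\lambda=\lceil\ln8K_0\rceil$. There is a graph on $K_0$ vertices with maximum degree at most $M$, girth at least $5$, and independence number at most $20K_0\ln(2K_0)/M$, with the following property. If $x\ge0$ is a vector on the vertices with total mass $r\le K_0/(28\lambda M^2)$, then at most $4r$ vertices $v$ satisfy*
$$e_v(x):=\sum_{a\in N^\circ(v)}\min\big\{1,\,x(N(a)\setminus\{v\})\big\}\ge20\lambda.\tag{6}$$

*Proof.* Take a random graph on $2K_0$ vertices with edge probability $p=M/(8K_0)$. The first moment method gives the bound on the independence number with probability $1-o(1)$.

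For $s\le K_0/M^2$, the probability that some $s$ vertices span at least $(2-1/\lambda)s$ edges is at most
$$\Big(\frac{2eK_0}s(sp)^{2-1/\lambda}\Big)^s\le(2e^2K_0sp^2)^s\le4^{-s}.$$
The expected numbers of vertices of degree above $M$ and of cycles of length at most $4$ are at most $2K_0/M$ and $K_0/100$. Deleting vertices therefore leaves a graph on $K_0$ vertices with the stated degree, girth, and independence number, and with no such dense set.

For a vertex set $W$, let $Z(W)$ contain those $v$ for which at least $5\lambda$ of the sets $N(a)\setminus\{v\}$, $a\in N^\circ(v)$, meet $W$. We claim that $|Z(W)|\le2|W|$ whenever $j=|W|\le K_0/(7\lambda M^2)$.

Otherwise, choose a set $Z'$ of $j$ vertices in $Z(W)\setminus W$, and let each pick $5\lambda$ such neighbours. Let $Y$ be the set of picked vertices outside $W\cup Z'$, so $|Y|\le5\lambda j$. The picks give at least $(5\lambda j+|Y|)/2$ distinct edges, and at least $|Y|$ further edges join $Y$ to $W$. Sparsity implies
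$$\tfrac52\lambda j+\tfrac32|Y|\le(2-1/\lambda)(2j+|Y|),$$
which contradicts $|Y|\le5\lambda j$.

Now put each vertex $w$ in $W$ independently with probability $\min\{1,x(w)\}$. By the girth condition, the sets in (6) are disjoint. If $v$ satisfies (6), the number of these sets meeting $W$ is a sum of independent indicators with mean at least $10\lambda$. By Chebyshev's inequality, $v\in Z(W)$ with probability at least $3/4$. Also $|W|\le4r$ with probability at least $3/4$. Hence half the number of vertices satisfying (6) is at most
$$\mathbb E\big[|Z(W)|\mathbf 1\{|W|\le4r\}\big]\le2r.\qquad∎$$

Set $M=\lfloor(S/(80\ln\alpha))^{1/3}\rfloor$ and $K_0=\lfloor\alpha M/(80\ln\alpha)\rfloor$. Lemma 5 gives a graph on a set $V_0$ with independence number at most $\alpha/2$. If $M$ is too small for the lemma, take $V_0=\emptyset$. Add isolated vertices until the independence number is $\alpha$.

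Let $L=\lceil\ln T\rceil$, and let $\Lambda$ be a sufficiently large fixed power of $L$. If $M<\Lambda$, then $S$ and $m$ are $\tilde O(1)$. In this case, give $V_0$ loss $1$ and apply the bandit lower bound $\Omega(\sqrt{\alpha T})$ of [27] to the isolated vertices. From now on, $M\ge\Lambda$. Until the last line of the proof, the factors hidden by $\tilde O$ do not involve $\Lambda$.

### II. The losses

Define
$$\mu=M^{1/3},\quad d=20\lambda+1,\quad f=\frac1{Md},\quad W=\Big\lfloor\frac S{8mf}\Big\rfloor,\quad n=\Big\lfloor\frac TW\Big\rfloor,$$
$$\varepsilon^2=\frac{K_0\mu}{nS\Lambda},\qquad\Delta=\mu\varepsilon,\qquad\sigma=\frac1{100L},\qquad\Gamma=\varepsilon nS .$$
The assumptions give $mf\le1/4$, $Wf\ge S/(16m)\ge1$, $W\le T$, and $nS\ge4Tmf$. Since $K_0M^2\le\alpha^2\le T$, they also give $\Delta^2=\tilde O(1/\Lambda)$.

Each vertex of $V_0$ is *special* independently with probability $(m-1)/(2K_0)$. There are $W$ blocks of length $n$. In each block, draw a fresh shielded set $J\subseteq V_0$, containing each vertex independently with probability $1/M$. Also draw independent offsets $z_v\in\{0,1,\dots\}$ with $\mathbb P(z_v=j)=d^{-1}(1-1/d)^j$. Put $h_v=z_v+|N^\circ(v)\cap J|$ and
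$$\ell_t(v)=\tfrac12+\varepsilon+\Delta h_v-2\varepsilon\mathbf 1\{v\text{ special},\,v\in J\}+\sigma(g_t+\zeta_{t,v}),$$
where the $g_t$ and $\zeta_{t,v}$ are independent standard Gaussians. The added vertices always have loss $1/2$, as do all vertices in leftover rounds.

By Gaussian and geometric tail bounds, clipping these losses to $[0,1]$ changes the expected regret by $O(1)$. A learner can clip its own observations, so it suffices to analyze the unclipped losses. We may also assume that the learner is deterministic.

Call $v$ *profitable* in a block if it is special, $v\in J$, and $h_v=0$. Its mean loss is then $1/2-\varepsilon$. A special vertex is profitable with probability between $f/4$ and $f$. Two special vertices are both profitable with probability at most $f^2$.

The comparator uses one added vertex and up to $m-1$ special vertices. It plays one of the latter in each of the first $\lfloor S/4\rfloor$ blocks in which one is profitable. This is an $(S,m)$-sequence. If it uses $j$ special vertices, a block qualifies with probability at least $jf/8$.

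Apply the inequality $\mathbb E\min\{Y,a\}\ge\mathbb EY-\mathbb EY^2/(4a)$ to the binomial numbers of special vertices and of qualifying blocks. It follows that the comparator's expected loss is at most $T/2-c\Gamma$, for an absolute constant $c>0$.

Let $\mathcal H$ be the learner's expected number of plays of profitable vertices, and let
$$\mathcal C=\mathbb E\sum_{t\le nW:\,I_t\in V_0}(\varepsilon+\Delta h_{I_t}).$$
Since $\Delta\ge3\varepsilon$, the expected regret is at least
$$c\Gamma+\mathcal C/2-2\varepsilon\mathcal H.\tag{7}$$
We have $\mathcal H\le nWfm/2\le nS/16$, so (7) is at least $c\Gamma$ if $\mathcal C\ge\Gamma$. Assume from now on that $\mathcal C<\Gamma$.

### III. Shielded vertices are hard to find

Let $N_0=\lfloor\sigma^2/(c_3L^3\Delta^2)\rfloor\ge1$, where $c_3$ is a large constant. Within a block, let $n_v$ count the plays of $v$.

**Lemma 6.** *In each block,*
$$\mathbb E\sum_{v\in J\text{ not special}}\min\Big\{1,\frac{n_v}{N_0}\Big\}\le\frac{110}{MN_0}\,\mathbb E\sum_{v\in V_0}n_v+\frac1T .$$

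*Proof.* Put $x(v)=n_v/N_0$, and call $v$ *exposed* once (6) holds. We have $n/N_0=\tilde O(K_0M/(S\Lambda))$ and $S\ge M^3$, so Lemma 5 applies. At most $4\sum_vn_v/N_0$ vertices are exposed.

Fix $v$ and an integer $1\le j\le N_0$. Condition on earlier blocks, on a set of special vertices not containing $v$, and on $J\setminus\{v\}$. Stop when $v$ has been played $j$ times or is exposed. Let $E$ be the event that this happens within the block.

At the stopping time, let $A$ contain the vertices $a\in N^\circ(v)$ with $x(N(a)\setminus\{v\})\ge1$. One play increases $e_v$ by at most $1$, so $|A|\le e_v\le d$. Split $E$ into disjoint events $E_A$ according to this set.

Fix $A$ and the offsets $z$. Let $\mathbb P_1$ be the law with $v\in J$ and offsets $z$. Let $\mathbb P_0$ be the law with $v\notin J$ and offsets $z+\mathbf 1_A$. The mean losses differ by $\Delta$ on $N^\circ(v)\setminus A$ and agree elsewhere. Each observation has covariance $\sigma^2(I+\mathbf 1\mathbf 1^\top)$. We bound the squared Mahalanobis lengths of the mean shifts, on $E_A$ and up to the stopping time.

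- At most $dN_0$ plays of vertices other than $v$ see a shifted coordinate. Each sees only one, by the girth condition, and so contributes at most $\Delta^2/\sigma^2$.
- There are at most $N_0$ plays of $v$. Each sees the shift $\Delta(\mathbf 1-\mathbf 1_{A\cup\{v\}})$. Attributing the constant vector to the common noise $g_t$ shows that it contributes at most $(d+2)\Delta^2/\sigma^2$.

The total is at most $s^2=(2d+2)/(c_3L^3)\le1$. By the Gaussian exponential martingale, the event that $E_A$ holds and the stopped log-likelihood ratio exceeds $1$ has $\mathbb P_1$-probability at most $e^{-1/(8s^2)}$. Therefore
$$\mathbb P_1(E_A)\le e\,\mathbb P_0(E_A)+e^{-1/(8s^2)}.$$

The prior probability of $z$ is at most $(1-1/d)^{-d}\le4$ times that of $z+\mathbf 1_A$. Average over $z$ and sum over the at most $(M+1)^d$ sets $A$. Since $d=O(L)$, a large $c_3$ gives
$$\mathbb P(E\mid v\in J)\le4e\,\mathbb P(E\mid v\notin J)+T^{-3}.$$
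Consequently,
$$\mathbb P(v\in J,\,n_v\ge j)\le\frac{22}M\big(\mathbb P(n_v\ge j)+\mathbb P(v\text{ exposed})\big)+T^{-3}.$$
Average over $j$, sum over $v$, and use the bound on the number of exposed vertices. ∎

### IV. Summing up

Let $N_1=\lfloor c_4\sigma^2/\varepsilon^2\rfloor\ge N_0$, where $c_4$ is a small constant. Let $D_v$ be the event that $v$ is observed while shielded in more than $N_1$ rounds of the whole game.

Observations of shielded vertices through their neighbours number at most $\mathcal C/\Delta$ in expectation. Lemma 6 controls direct plays. The expected number of plays in $V_0$ during the blocks is at most $\mathcal C/\varepsilon$. Thus
$$\sum_v\mathbb P(D_v,\ v\text{ not special})\le\frac{\mathcal C}{\Delta N_1}+\frac{110\,\mathcal C}{\varepsilon MN_0}+1=\tilde O\Big(\frac{\Gamma\varepsilon}\mu\Big)+1=\tilde O\Big(\frac{K_0}\Lambda\Big).$$

Making $v$ special shifts only its own loss, by $2\varepsilon$, and only while it is shielded. The event $D_v$ is determined before the $(N_1+1)$-th such observation is read. Up to that point, the KL divergence between the two laws is at most $2N_1\varepsilon^2/\sigma^2\le2c_4$. By Pinsker's inequality,
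$$\bar p:=\frac1{K_0}\sum_v\mathbb P(D_v\mid v\text{ special})\le\sqrt{c_4}+\tilde O(1/\Lambda).$$

Outside $D_v$, the learner plays $v$ profitably at most $N_1$ times. On $D_v$, it does so at most $n$ times in each block where $v$ is profitable. For special $v$, the number of such blocks has second moment at most $2(Wf)^2$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathcal H\le mN_1+mnWf\sqrt{2\bar p}\le nS\big(c_4+\sqrt{\bar p}\big),$$
where we used $K_0\ge M^4\ge m\Lambda$.

Choose $c_4$ small and then $\Lambda$ large, so that $2\varepsilon\mathcal H\le c\Gamma/2$. By (7), the expected regret is at least $c\Gamma/2$. Since $\Gamma^2=nSK_0\mu/\Lambda\ge M$ is large, the clipping error is negligible. Hence some fixed sequence of clipped losses and some $(S,m)$-sequence give regret $\Omega(\Gamma)$. Finally,
$$\Gamma^2\ge\frac{4TmfK_0\mu}\Lambda=\tilde\Omega\big(m\alpha S^{1/9}T\big).\qquad∎$$
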